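# Exact error exponents for scrambled-net simulation of two-dimensional Gaussian Markov chains sorted by successive coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quasi-Monte Carlo method of El Haddad, Lécot, L'Ecuyer and Nassif, which advances $N$ copies of a Markov chain and sorts them by successive coordinates. We consider a class of two-dimensional Gaussian chains with call payoffs that contains both of their option pricing examples. The number of steps is fixed, and the nets receive a nested uniform scrambling in all coordinates, independently at each step. With $n_1$ batches of $n_2$ copies, the error is $N^{-1/2+o(1)}\min(n_1,n_2)^{-1/2}$, almost surely and in root mean square. The best exponent is thus $3/4$, below the value $0.84$ fitted in their experiments with unscrambled points. Batches of unequal sizes raise the exponent to $5/6$, and for nets with $t=0$ no choice of batches does better. A Hilbert sort has exponent at least $7/8$.

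*Keywords:* Markov chain, quasi-Monte Carlo method, scrambled net, batch sort, lower bound.

## 1. Introduction

Expectations attached to a Markov chain, such as option prices, are commonly estimated by averaging over $N$ simulated copies of the chain. The Monte Carlo method uses independent copies and has an error of order $N^{-1/2}$. Quasi-Monte Carlo (QMC) methods try to increase the exponent $1/2$ by sorting the copies at each step and advancing them with an evenly spread point set. We ask how large the exponent can be when the copies are sorted by successive coordinates.

Our terminology follows [12]. Let $\mathcal I:=[0,1)$ and let $b\ge2$ be an integer. An *elementary interval* is a product of intervals $[ab^{-k},(a+1)b^{-k})\subset\mathcal I$ with integers $a,k\ge0$. A set of $N=b^m$ points of $\mathcal I^s$ is a *$(t,m,s)$-net* if each elementary interval of volume $b^{t-m}$ contains $b^t$ of them. *Scrambling* will mean Owen's nested uniform scrambling [13]. In each coordinate, every base $b$ digit is replaced by its image under a uniform random permutation indexed by the preceding digits, all permutations being independent.

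The sort by successive coordinates, or batch sort, goes back to Lécot [9]. El Haddad, Lécot, L'Ecuyer and Nassif [5] used it for chains with continuous multi-dimensional states. For coordinates that evolve separately, they proved a discrepancy bound which in dimension two is at best of order $N^{-1/3}$. On two option pricing problems outside their assumptions, they observed errors of order $N^{-0.84}$.

The randomized method is called Array-RQMC. With stratified points, variance bounds $\mathcal O(N^{-3/2})$ are known in dimension one [10], and $\mathcal O(N^{-5/4})$ for two independently evolving coordinates [4]. With a Hilbert sort the variance is $o(N^{-1})$ under regularity conditions [6], and a conditional bound $\mathcal O(N^{-5/4})$ is available for two-dimensional Metropolis–Hastings chains [3]. Experiments suggest much faster rates [1, 8, 11]. We know of no earlier lower bound that determines the exponent for a multi-dimensional option pricing model.

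In the present work we determine this exponent for a class of two-dimensional Gaussian models containing both examples of [5], with a fixed number of steps and independently scrambled nets.

- With the equal batches of [5], the best exponent is $3/4$, for every base and every fixed $t$ (Proposition 2).
- Unequal batches reach $5/6$. When $t=0$ this is optimal, even if the batches are chosen after looking at the states (Proposition 3).
- A Hilbert sort reaches at least $7/8$, so these limits are due to the sort (Proposition 1).

The lower bounds hold almost surely, so they are not caused by rare scramblings. They come from the tails of the state distribution: the last of the equal batches is wide, and the last states of a batch are far apart. The proofs require that all coordinates of the nets be scrambled, including those that select the states. They do not decide the behaviour of one particular unscrambled sequence.

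## 2. The method

### 2.1. The model

Fix $J\ge1$ and $d\in\{1,2\}$. The chain starts from a deterministic $X_0\in\mathbb R^2$ and evolves by
$$X_{j+1}=\varphi_{j+1}(X_j,U_{j+1}):=A_{j+1}X_j+B_{j+1}\Phi^{-1}(U_{j+1})+\mathbf c_{j+1}. \tag{1}$$
The $U_j$ are independent and uniform on $\mathcal I^d$, the coefficients are fixed matrices and vectors, and the normal quantile function $\Phi^{-1}$ acts on each coordinate. Let $P_j$ be the law of $X_j$. We estimate $\mu:=\mathbb Ef(X_J)$, where
$$f(\mathbf x):=\Big(\max_r e^{\alpha_r(\mathbf x)}-K\Big)^+, \tag{2}$$
with $K\geq0$ and finitely many affine functions $\alpha_r$. In applications the coordinates are logarithms of prices.

### 2.2. Relabeling the states

At step $j$ we have $N=b^m$ states, initially all equal to $X_0$. They are labeled $\mathbf x^j_a$, $0\le a<N$, in one of three ways. Ties are broken by a fixed rule. Each sort comes with a number $s'$ of *selection coordinates* and a map $a(\cdot)$ from $\mathcal I^{s'}$ to the labels.

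*Equal batches.* This is the sort of [5]. Write $N=n_1n_2$, where $n_1,n_2\geq1$ are powers of $b$. The states are divided into $n_1$ batches of size $n_2$ by increasing first coordinate, and each batch is listed by increasing second coordinate. State number $a_2$ of batch $a_1$ has label $(a_1,a_2)$, identified with $a=a_1n_2+a_2$. Here $s'=2$ and $a(\mathbf y')=(\lfloor n_1y_1\rfloor,\lfloor n_2y_2\rfloor)$.

*Free batches.* The real line is cut into finitely many intervals, which may depend on the current and earlier states. States whose first coordinates lie in the same interval form a batch. The batches are listed from left to right, each in increasing or decreasing order of the second coordinate. Here $s'=1$ and $a(y')=\lfloor Ny'\rfloor$.

*Hilbert sort*, as in [6]. Let $\mathcal H$ be Hilbert's curve from $[0,1]$ onto $[-m,m]^2$. It satisfies $|\mathcal H(v)-\mathcal H(v')|^2\le Cm^2|v-v'|$; see [7]. The states are listed by their smallest preimages, and those outside the square come last. Again $s'=1$ and $a(y')=\lfloor Ny'\rfloor$.

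### 2.3. Transition

Fix $b$ and $t$, and put $s:=s'+d$. Let $Y^0,\dots,Y^{J-1}$ be independent scramblings of $(t,m,s)$-nets whose projections on the first $s'$ coordinates are $(0,m,s')$-nets. For each label $a$ there is exactly one $(\mathbf y',\mathbf y'')\in Y^j$ with $a(\mathbf y')=a$. We put $\mathbf u_a^j:=\mathbf y''$ and
$$\mathbf x_a^{j+1}:=\varphi_{j+1}(\mathbf x_a^j,\mathbf u_a^j),\qquad \mathrm{Err}(N):=\frac1N\sum_af(\mathbf x_a^J)-\mu. \tag{3}$$
With equal batches, almost every realization is a run of the deterministic algorithm of [5], with point sets satisfying condition (6) of that paper.

## 3. Convergence

Throughout, $m$ is large. The positive constants $c,C$ and the terms $\mathcal O(\cdot)$ and $o(1)$ may depend on the model, on $b,t$, and on $\varepsilon$ when it appears. Almost sure statements refer to $m\to\infty$, with any dependence between the runs for different $m$. For a multi-index, $|\mathbf k|$ is the sum of its entries.

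### 3.1. Preliminaries

The first lemma collects standard properties of scrambling [13, 14]. The variance bound is from [15].

**Lemma 1.** *Let $Y$ be a scrambled $(t,m,s)$-net.*

*(a) Almost surely $Y$ is a $(t,m,s)$-net. Each point is uniform, and different coordinates are scrambled independently. The law of $Y$ is unchanged by any further fixed permutations of digits, indexed by the preceding digits of the same coordinate.*

*(b) Suppose two points share exactly $k_i<\infty$ leading digits in coordinate $i$, for each $i$. Given the first scrambled point, the second is uniform on the set of points having this relation to it.*

*(c) For $F\in L^2(\mathcal I^s)$, the variance of $N^{-1}\sum_{\mathbf y\in Y}F(\mathbf y)$ is at most $b^t\big(\frac{b+1}{b-1}\big)^s\|F\|_2^2/N$.*

The second lemma is the Kolmogorov–Rogozin inequality [16]. Put $\mathcal Q(\xi,R):=\sup_v\mathbb P(v\le\xi\le v+R)$.

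**Lemma 2.** *For independent real random variables $\xi_p$ and $0<\eta\le R$,*
$$\mathcal Q\Big(\sum_p\xi_p,R\Big)\le C\,\frac R\eta\Big(\sum_p\big(1-\mathcal Q(\xi_p,\eta)\big)\Big)^{-1/2},$$
*where $C$ is an absolute constant.*

Write $\mathcal N_j(g):=\sum_ag(\mathbf x_a^j)$ and $P_j(g):=\int g\,dP_j$. Sets are identified with their indicator functions.

**Lemma 3.** *The following hold for each of the sorts and any measurable transition maps.*

*(a) $\mathbb E\mathcal N_j(g)=NP_j(g)$ and $\operatorname{Var}\mathcal N_j(g)\le CNP_j(g^2)$ for $g\in L^2(P_j)$.*

*(b) If $0\le g,g'\le1$, then $\mathbb E[\mathcal N_j(g)\mathcal N_j(g')]\le CNP_j(g)\big(NP_j(g')+m^3\big)$.*

*(c) If $t=0$ and $\Theta\ge0$, then $\mathbb E\sum_{a\ne a'}\Theta(\mathbf x_a^j,\mathbf x_{a'}^j)\le CN^2(P_j\otimes P_j)(\Theta)$.*

*Proof.* All statements are clear for $j=0$. Put $\Psi g(\mathbf x):=\int g(\varphi_{j+1}(\mathbf x,\mathbf u))\,d\mathbf u$, so that $P_j(\Psi g)=P_{j+1}(g)$. Condition on the labeled states at step $j$. By Lemma 1, $\mathcal N_{j+1}(g)$ has conditional mean $\mathcal N_j(\Psi g)$ and conditional variance at most $C\mathcal N_j(\Psi(g^2))$. Since $(\Psi g)^2\le\Psi(g^2)$, (a) follows by induction.

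Now fix a point $\mathbf y$ of $Y^j$ and classify the other points by the vector $\mathbf k$ of Lemma 1(b). If $|\mathbf k|\le m-t$, the class has at most $Nb^{-|\mathbf k|}$ members. Given $\mathbf y$, each is uniform on a set of volume at least $2^{-s}b^{-|\mathbf k|}$. These sets are disjoint for different $\mathbf k$, so the conditional densities of all these points add up to at most $2^sN$.

Each remaining point, including $\mathbf y$, lies in one of the at most $(m+1)^{s-1}$ elementary intervals of volume $b^{t-m}$ containing $\mathbf y$. There are at most $Cm^3$ such points. Hence the conditional mean of $\mathcal N_{j+1}(g)\mathcal N_{j+1}(g')$ is at most
$$2^s\mathcal N_j(\Psi g)\mathcal N_j(\Psi g')+Cm^3\mathcal N_j(\Psi g),$$
and (b) follows by induction.

If $t=0$, the only remaining point is $\mathbf y$. Since distinct points select distinct labels, the sum in (c) at step $j+1$ has conditional mean at most $2^s\sum_{a\ne a'}(\Psi\otimes\Psi)\Theta(\mathbf x_a^j,\mathbf x_{a'}^j)$. Induction gives (c). ∎

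### 3.2. Upper bounds

**Proposition 1.** *For the model (1)–(2), the root mean square error, and almost surely $|\mathrm{Err}(N)|$, are at most*

*(a) $N^{-1/2+o(1)}\min(n_1,n_2)^{-1/2}$ for equal batches;*

*(b) $N^{-5/6+o(1)}$ for free batches with cuts at the multiples of $N^{-1/3}$ in $[-m,m]$;*

*(c) $N^{-1+o(1)}$ if $d=1$, and $N^{-7/8+o(1)}$ if $d=2$, for the Hilbert sort.*

*Proof.* The estimator is unbiased, so it suffices to bound its variance. The almost sure bounds then follow from Chebyshev's inequality and the Borel–Cantelli lemma.

*Truncation.* Put $\zeta:=m^{2/3}$ and replace each coordinate of $\Phi^{-1}(\mathbf u)$ by its projection on $[-\zeta,\zeta]$. With the same nets, the two runs differ with probability at most $2JdNe^{-\zeta^2/2}$, which is smaller than any power of $1/N$. Both estimators have bounded fourth moments, by Jensen's inequality and Lemma 3(a). Their $L^2$ distance is therefore $\mathcal O(N^{-2})$, and we may work with the truncated chain. Its states lie in a square $Q=[-C\zeta,C\zeta]^2\subset[-m,m]^2$.

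*Reduction to one step.* Let $v_j(\mathbf x)$ be the expected payoff when the truncated chain starts from $\mathbf x$ at step $j$. Then $\mathcal N_j(v_j)/N$ is a martingale, so it is enough to bound the conditional variance of each increment. Fix $j$ and put
$$g(\mathbf x,\mathbf u):=v_{j+1}(\varphi_{j+1}(\mathbf x,\mathbf u)),\qquad F(y,\mathbf u):=g(\mathbf x^j_{\lfloor Ny\rfloor},\mathbf u).$$

Let $\Pi_k$ denote averaging over the elementary intervals of length $b^{-k}$. Set $\Delta_0:=\Pi_0$ and $\Delta_k:=\Pi_k-\Pi_{k-1}$. We let $\Delta_k$ act on $y$, and the tensor product $\Delta_{\mathbf l}$ act on $\mathbf u$.

The components $\Delta_k\Delta_{\mathbf l}F$ vanish for $k>m$, and the net integrates them exactly when $k+|\mathbf l|\le m-t$. This also holds for $s'=2$, because fixing $k\le m$ leading digits of $a(\mathbf y')$ defines an elementary interval of area $b^{-k}$. By Lemma 1(c), the conditional variance is at most $C\mathcal R(F)/N$, where
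$$\mathcal R(F):=\sum_{k\le m,\ k+|\mathbf l|>m-t}\|\Delta_k\Delta_{\mathbf l}F\|_2^2 .$$

*Regularity.* There is $\Lambda=N^{o(1)}$ such that, for $\mathbf x,\mathbf x'\in Q$,
$$|g(\mathbf x,\mathbf u)|\le\Lambda,\qquad |g(\mathbf x,\mathbf u)-g(\mathbf x',\mathbf u)|\le\Lambda|\mathbf x-\mathbf x'|, \tag{4}$$
$$\|\Delta_{\mathbf l}g(\mathbf x,\cdot)\|_1\le\Lambda b^{-|\mathbf l|},\qquad \|\Delta_{\mathbf l}(g(\mathbf x,\cdot)-g(\mathbf x',\cdot))\|_1\le\Lambda|\mathbf x-\mathbf x'|b^{-|\mathbf l|/d}. \tag{5}$$
Indeed, $g$ is an average, over the later innovations, of functions $G(\mathbf x,\mathbf z)=(\max_re^{\ell_r(\mathbf x,\mathbf z)}-K)^+$. Here $\mathbf z$ is the truncated $\Phi^{-1}(\mathbf u)$, and the affine functions $\ell_r$ have fixed linear parts and constant terms $\mathcal O(\zeta)$. This gives (4).

A function of one variable with variation $V$ has $\Delta_l$-component of $L^1$ norm at most $b^{1-l}V$, for $l\ge1$. In two variables the bound is $b^{2-|\mathbf l|}$ times the Vitali variation, for $l_1,l_2\geq1$. The monotone substitution $\mathbf u\mapsto\mathbf z$ does not increase these variations.

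The one-dimensional variations of $G(\mathbf x,\cdot)$ are at most $C\zeta$ times its Lipschitz constant. The same holds for the Vitali variation. To see this, note that $G(\mathbf x,\cdot)$ is convex, so after mollification we may integrate $2|\partial_{12}G|\le\partial_{11}G+\partial_{22}G$ over the square. This proves the first bound in (5).

For the second, consider the one-sided derivative of $G$ in the direction $\mathbf x'-\mathbf x$. On any line parallel to a $\mathbf z$-axis it consists of a bounded number of monotone pieces, so its variation on $[-\zeta,\zeta]$ is at most $N^{o(1)}|\mathbf x-\mathbf x'|$. Integrate from $\mathbf x$ to $\mathbf x'$ and use the axis with the largest $l_i$.

For $1\le k\le m$, let $\omega_k(y)$ be the diameter of the set of states selected by the elementary interval of length $b^{1-k}$ containing $y$. Put $\omega_0:=1$. Our operators are commuting orthogonal projections, so
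$$\|\Delta_k\Delta_{\mathbf l}F\|_2^2=\langle\Delta_kF,\Delta_{\mathbf l}F\rangle=\langle\Delta_kF,\Delta_{\mathbf l}\Delta_kF\rangle .$$
Bounding the first factor by (4) and the second by (5), we obtain
$$\|\Delta_k\Delta_{\mathbf l}F\|_2^2\le\Lambda^2\min\Big(b^{-|\mathbf l|}\int\omega_k,\ \ b^{-|\mathbf l|/d}\int\omega_k^2\Big). \tag{6}$$

*Batches.* Suppose there are $n$ nonempty batches. Replace the first coordinate of each state by the smallest one in its batch, and let $\Omega$ be the mean squared displacement. The resulting function $\widetilde F$ satisfies $\|F-\widetilde F\|_2^2\le\Lambda^2\Omega$. The polygonal line through the new states has length at most $Cmn$, so for them $\int\omega_k\le Cmnb^{-k}$. By (6),
$$\mathcal R(F)\le2\|F-\widetilde F\|_2^2+2\mathcal R(\widetilde F)\le N^{o(1)}(\Omega+n/N).$$
For equal batches the widths add up to at most $2m$, so $\Omega\le4m^2/n_1$, while $n/N=1/n_2$. For the cuts in (b), $\Omega\le N^{-2/3}$ and $n\le CmN^{1/3}$. This proves (a) and (b).

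*Hilbert sort.* As in [7], we use the Hölder property of $\mathcal H$. The squared diameters of disjoint groups of consecutive states add up to at most $Cm^2$. Hence $\int\omega_k^2\le Cm^2b^{-k}$ and $\int\omega_k\le Cmb^{-k/2}$.

If $d=1$, the second bound in (6) gives $\mathcal R(F)\le N^{-1+o(1)}$. If $d=2$, the geometric mean of the two bounds is $N^{o(1)}b^{-3(k+|\mathbf l|)/4}$, and $\mathcal R(F)\le N^{-3/4+o(1)}$. ∎

### 3.3. Equal batches

The lower bounds come from the last transition. Write
$$h(\mathbf x,\mathbf z):=f(A_J\mathbf x+B_J\mathbf z+\mathbf c_J)=\Big(\max_re^{\theta_r\cdot\mathbf x+\nu_r\cdot\mathbf z+\gamma_r}-K\Big)^+ .$$
From now on we assume the following.

(i) The covariance matrix $\Sigma$ of $X_{J-1}$ is nonsingular, and $\beta:=\Sigma_{12}/\Sigma_{11}\ge0$.

(ii) Every $\theta_r$ has nonnegative entries, and every $\nu_r$ is nonzero.

(iii) For $i=1,2$, the maximum of $\theta_{r,i}$ is positive and is attained at a single index $r_i$. Moreover $r_1$ maximizes $\theta_{r,1}+\beta\theta_{r,2}$.

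We drop the index $J-1$ from $P$, $\mathcal N$, $\mathbf x_a$ and $\mathbf u_a$, and put $\mathbf z_a:=\Phi^{-1}(\mathbf u_a)$. Thus $\mathcal N_J(f)=\sum_ah(\mathbf x_a,\mathbf z_a)$.

A translation of the states only changes the $\gamma_r$, so we take $P$ to be centered. Under $P$, the variable $x_2-\beta x_1$ is Gaussian and independent of $x_1$. We also use the following property of the Gaussian density.

(G) At two points of norm $\mathcal O(\sqrt m)$ and mutual distance $\mathcal O(m^{2/5})$, the densities of $P$ have ratio $N^{o(1)}$.

The function $\psi(\mathbf x):=\max(0,\max_r\theta_r\cdot\mathbf x)$ is nondecreasing in each coordinate, and
$$0\le h(\mathbf x,\mathbf z)\le Ce^{\psi(\mathbf x)+C|\mathbf z|}. \tag{7}$$
We fix the scales
$$L:=\lfloor m^{1/4}\rfloor,\qquad w:=b^L,\qquad H:=m^{1/3},\qquad H':=m^{2/5},\qquad\kappa:=m^5 .$$

Consider equal batches, and choose $i$ such that $n_i=n_*:=\min(n_1,n_2)$. Call $a_i$ the *row* of a label and the other index its *column*. Divide the $N/n_*\ge\sqrt N$ columns into consecutive groups of $w$. A *window* consists of the labels in one such group and in the last $\min(n_*,w)$ rows.

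A label $a$ in a window is a *peak* if $\psi(\mathbf x_a)>0$ and at most $\kappa$ labels $a'$ of that window satisfy
$$\psi(\mathbf x_{a'})>\psi(\mathbf x_a)-H. \tag{8}$$
We first show that there are many peaks, and then that their contributions cannot cancel.

**Lemma 4.** *Let $0<\varepsilon<1/8$. With probability $1-\mathcal O(m^{-2})$, at least $N^{1-2\varepsilon}/n_*$ windows contain a peak.*

*Proof.* Put $\delta:=N^{\varepsilon-1}n_*\le N^{-1/4}$. For integers $0\le p\le1/\delta+1$ we define strips $T_p$.

- If $i=2$, put $q:=0$ and $T_p:=\{p\delta\le x_1<(p+1)\delta\}$. Then $NP(T_p)\ge cN^\varepsilon n_2$. Call $T_p$ *full* if $\mathcal N(T_p)\ge wn_2$.
- If $i=1$, define $q$ by $P(x_1>q)=1/(2n_1)$, so that $0\le q\le C\sqrt m$. Put $T_p:=\{x_1>q,\ p\delta\le x_2-\beta q<(p+1)\delta\}$. Since $P(q<x_1\le q+1)\ge c/n_1$, we have $NP(T_p)\ge cN^\varepsilon$. Call $T_p$ *full* if $\mathcal N(T_p)\ge w$.

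By Lemma 3(a), a strip fails to be full with probability $\mathcal O(N^{-\varepsilon})$.

For $1\le p\le1/\delta$, put $T_p^+:=T_{p-1}\cup T_p\cup T_{p+1}$ and
$$V_p:=T_p^+\cap\{x_i>\lambda_p\},\qquad V_p^*:=T_p\cap\{x_i>\lambda_p+H'\},$$
where $\lambda_p$ is chosen so that $P(V_p)=1/N$. We have
$$c\sqrt m\le\lambda_p-q\le C\sqrt m. \tag{9}$$
The upper bound follows from $P(x_i>\lambda_p)\ge1/N$. For the lower bound, $P(V_p\mid T_p^+)\le CN^{-\varepsilon}$, whereas Gaussian tail estimates give $P(x_i>q+v\mid T_p^+)\ge ce^{-Cv\sqrt m}$ for $0\le v\le\sqrt m$.

Each of the three pieces of $V_p$ is mapped onto $V_p^*$ by a translation of length $\mathcal O(H')$. The mass of $P$ outside a ball of radius $C\sqrt m$ is at most $N^{-2}$. Hence (G) gives
$$\bar M:=\sum_pNP(V_p^*)\ge N^{-o(1)}/\delta .$$

The disjoint sets $V_p^*$ contain at least $\bar M/2$ states in total, except with probability $\mathcal O(1/\bar M)$. Discard the states of $V_p^*$ if $\mathcal N(V_p)>\kappa$, or if one of $T_{p-1},T_{p+1}$ is not full. Since $V_p^*\subset V_p$, Lemma 3(b) bounds the expected number discarded by
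$$\sum_p\Big(\frac{\mathbb E[\mathcal N(V_p^*)\mathcal N(V_p)]}{\kappa}+C\kappa N^{-\varepsilon}\Big)\le Cm^{-2}\bar M .$$
So at least $\bar M/4$ states remain, with probability $1-\mathcal O(m^{-2})$. We show that a remaining state $\mathbf x\in V_p^*$ is a peak.

*Case $i=2$.* The group of $w$ batches containing $\mathbf x$ consists of $wn_2$ states that are consecutive in the order of first coordinates. Since $T_{p-1}$ and $T_{p+1}$ are full, these states all lie in $T_p^+$. The states following $\mathbf x$ in its batch therefore belong to $V_p$. As $\mathcal N(V_p)\le\kappa\le w$, the label of $\mathbf x$ lies in a window.

Every state of this window outside $V_p$ is coordinatewise at most $\xi:=(2,\lambda_p)$, while $\mathbf x\ge\xi^*:=(0,\lambda_p+H')$.

*Case $i=1$.* Define $q'\ge-\infty$ by $P(x_1>q')=\min(1,2w/n_1)$, and put $\mathcal B:=\{x_1>q',\ x_2-\beta x_1>H\}$. For a small constant $c_0>0$, the following hold with probability $1-\mathcal O(m^{-2})$:
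$$\mathcal N(x_1>q)\le n_2,\qquad \mathcal N(x_1>q')\ge\min(N,wn_2),$$
$$\mathcal N(x_1>q,\ x_2>\beta q+2)\ge2c_0n_2,\qquad \mathcal N(\mathcal B)<c_0n_2 .$$
The first three follow from Chebyshev's inequality, since $n_2\ge\sqrt N$. The last follows from Markov's inequality and $NP(\mathcal B)\le2wn_2e^{-cH^2}$.

On this event, all states with $x_1>q$ are in the last batch, and all states in the last $\min(n_1,w)$ batches have $x_1>q'$. In particular $\mathbf x$ lies in a window, and at least $2c_0n_2$ states follow it in its batch. Let $\mathbf x'\notin V_p$ be a state of the same window.

If $\mathbf x'$ is in the last batch, fullness of $T_{p-1}$ and $T_{p+1}$ gives $(p-1)\delta\le x_2'-\beta q<(p+2)\delta$. Hence $x_1'\le\lambda_p$.

If $\mathbf x'$ is in another batch, then $x_1'\le q$. Also $x_2'\le\beta q+H$, since otherwise the at least $2c_0n_2-w$ states following it in its batch would all belong to $\mathcal B$.

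Thus $\mathbf x'\le\xi:=(\lambda_p,\beta q+H)$, while $\mathbf x\ge\xi^*:=(\lambda_p+H',\beta q)$.

In both cases, (iii) and (9) show that $\psi$ is positive and given by the linear form $\theta_{r_i}$ at $\xi$ and at $\xi^*$. So $\psi(\xi^*)-\psi(\xi)\ge cH'-CH\ge H$. Only states of $V_p$ can satisfy (8), and $\mathbf x$ is a peak.

A window contains at most $\kappa$ peaks, as one sees from the peak with the smallest value of $\psi$. Therefore at least $\bar M/(4\kappa)\ge N^{1-2\varepsilon}/n_*$ windows contain one. ∎

The next proof uses a decoupling argument familiar from quadratic Littlewood–Offord theory; see [2].

**Lemma 5.** *Condition on the labeled states at step $J-1$, and suppose that $M\ge1$ windows contain a peak. Then, for $R\ge1$,*
$$\mathbb P\big(|\mathcal N_J(f)-N\mu|\le R\big)^2\le CR\sqrt{w/M}+Cm^{-4}.$$

*Proof.* A *line* is a set of $w$ labels obtained by varying only the last $L$ digits of one of the two indices. The $\mathbf u_a$ on a line form a $(t,L,d)$-net. This has two consequences.

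(α) For every $r$, each line contains a $\mathbf z_a$ with $\nu_r\cdot\mathbf z_a\ge c\sqrt L$. Indeed, the net meets the cube of side $b^{-\lfloor(L-t)/d\rfloor}$ at each corner of $\mathcal I^d$.

(β) On each line, the proportion of labels with $|\mathbf z_a|>\log m$ is at most $2d\big(\Phi(-\tfrac12\log m)+b^{t-L}\big)=\mathcal O(m^{-9})$.

Let $\tau,\tau'$ and the $\sigma_p$, one for each group $p$ of columns, be independent and uniform on $(\mathbb Z/b\mathbb Z)^L$, and independent of the net. They act by digitwise addition on the last $L$ digits. The shift $\sigma_p$ acts on the columns of group $p$. The shifts $\tau,\tau'$ act on the last $w$ rows if $n_*\ge w$, and act trivially otherwise. By Lemma 1(a),
$$\mathcal S(\tau,\sigma):=\sum_ah(\mathbf x_a,\mathbf z_{(\tau,\sigma)a})$$
has the law of $\mathcal N_J(f)$. Let $W_p(\tau,\sigma_p)$ be the contribution of window $p$ to this sum.

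Consider a window with a peak $a$, and put $\psi_p:=\psi(\mathbf x_a)$. Call the window *tame* if all its innovations satisfy $|\mathbf z|\le L$. This property does not depend on the shifts. Since each innovation is standard normal, it fails with probability at most $w^2e^{-L^2/2}=\mathcal O(m^{-4})$.

Suppose the window is tame and no label satisfying (8) receives an innovation with $|\mathbf z|>\log m$. Then (7) gives, for a constant $C_1$,
$$W_p\le Ce^{\psi_p}\big(\kappa m^C+w^2e^{CL-H}\big)\le m^{C_1}e^{\psi_p}. \tag{10}$$
On the other hand, apply (α) to an index $r$ with $\theta_r\cdot\mathbf x_a=\psi_p$. For each $\tau$ there is a value $\sigma^+$ of $\sigma_p$ for which the peak alone gives
$$W_p(\tau,\sigma^+)\ge ce^{\psi_p+c\sqrt L}-K\ge m^{C_1}e^{\psi_p}+2. \tag{11}$$

If $n_*<w$, put $D_p:=W_p$, so that $\mathcal S=\sum_pD_p(\sigma_p)$. For a tame window, (β) and averaging over $\sigma_p$ show that (10) holds for some $\sigma_p$. Thus $D_p$ takes two values at least $2$ apart.

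If $n_*\ge w$, put $D_p(\sigma_p):=W_p(\tau,\sigma_p)-W_p(\tau',\sigma_p)$. Choose $\sigma^+$ as a function of the net and $\tau$. Under $(\tau',\sigma^+)$, each label of the window receives a uniformly chosen entry of a line. By (β), for a tame window $W_p(\tau',\sigma^+)$ satisfies (10), except with probability $\mathcal O(\kappa m^{-9})=\mathcal O(m^{-4})$. Then $D_p(\sigma^+)\ge2$. By symmetry $D_p$ also takes a value at most $-2$, except with probability $\mathcal O(m^{-4})$.

In either case, Markov's inequality shows that with probability $1-\mathcal O(m^{-4})$, at least $M/2$ of the functions $D_p$ take two values at least $2$ apart. Given the net, $\tau$ and $\tau'$, the variables $D_p(\sigma_p)$ are independent, and those just found satisfy $\mathcal Q(D_p,1)\le1-1/w$. Lemma 2 yields
$$\mathcal Q\Big(\sum_pD_p,4R\Big)\le CR\sqrt{w/M}+Cm^{-4}.$$
This settles the case $n_*<w$.

If $n_*\ge w$, the labels outside the windows cancel in $\mathcal S(\tau,\sigma)-\mathcal S(\tau',\sigma)$, which therefore equals $\sum_pD_p$. The two sums are independent and identically distributed given the net and $\sigma$. By Jensen's inequality,
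$$\mathbb P\big(|\mathcal S-N\mu|\le R\big)^2\le\mathbb P\Big(\Big|\sum_pD_p\Big|\le2R\Big),$$
which completes the proof. ∎

**Proposition 2.** *Consider the model (1)–(2) under assumptions (i)–(iii), with equal batches and the scrambled nets of Section 2.3. Fix $b$ and $t$, and choose any factorization $N=n_1n_2$ for each $m$. For every $\varepsilon>0$,*
$$\mathbb P\Big(|\mathrm{Err}(N)|\le N^{-1/2-\varepsilon}\min(n_1,n_2)^{-1/2}\Big)=\mathcal O(m^{-2}). \tag{12}$$
*The root mean square error, and almost surely $|\mathrm{Err}(N)|$, are equal to*
$$N^{-1/2+o(1)}\min(n_1,n_2)^{-1/2}.$$
*The best exponent is therefore $3/4$, and it is attained exactly when $n_1=N^{1/2+o(1)}$.*

*Proof.* For $\varepsilon<1/8$, apply Lemmas 4 and 5 with $R:=N^{-2\varepsilon}\sqrt{N/n_*}\ge1$. Then $R\sqrt{w/M}\le N^{-\varepsilon}\sqrt w$. This gives (12) with $2\varepsilon$ in place of $\varepsilon$. The lower bound in mean square follows at once, and the almost sure one follows from the Borel–Cantelli lemma. Proposition 1(a) gives the matching upper bounds. ∎

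### 3.4. Free batches

Unequal batches can be made narrow in the tails. There is still a trade-off: wide batches put distant first coordinates next to each other, while numerous batches have numerous sparse ends.

We keep assumptions (i)–(iii) and take $t=0$. The *partner* of label $a$ is $a+1$, unless $a\equiv b-1\pmod b$, in which case it is $a-1$. Thus partners differ only in their last digit. Call $(\mathbf z,\mathbf z')$ *regular* if $|\mathbf z|,|\mathbf z'|\le\log m$ and $|\nu_r\cdot(\mathbf z-\mathbf z')|\ge m^{-2}$ for every $r$. The effect of exchanging the innovations of two states is
$$\Gamma:=h(\mathbf x,\mathbf z)-h(\mathbf x,\mathbf z')-h(\mathbf x',\mathbf z)+h(\mathbf x',\mathbf z').$$

**Lemma 6.** *Let $0<\varepsilon<1/24$. With probability $1-\mathcal O(m^{-2})$, the following holds for every choice of free batches at step $J-1$. There are $\eta\in(0,1]$ and $M$ states, with $\eta\sqrt M\ge N^{1/6-3\varepsilon}$, such that $|\Gamma|\ge\eta$ for each of these states $\mathbf x$, its partner $\mathbf x'$, and every regular $(\mathbf z,\mathbf z')$.*

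*Proof.* Divide $[H,H+1)$ into $n:=\lceil N^{1/3}\rceil$ equal half-open cells. Choose $\lambda>0$ so that the density of $P$ at $(0,\lambda)$ is $N^{-2/3+\varepsilon}$. Then $c\sqrt m\le\lambda\le C\sqrt m$. Put
$$E_1:=[H,H+1)\times[0,1),\qquad E_2:=[H,H+1)\times[\lambda,\lambda+1).$$
By (G), the density is $N^{o(1)}$ within distance $1$ of $E_1$, and $N^{-2/3+\varepsilon+o(1)}$ within distance $1$ of $E_2$.

Above a cell, the expected numbers of states in $E_1$ and $E_2$ are thus $N^{2/3+o(1)}$ and $N^{\varepsilon+o(1)}$. Call the cell *rich* if both numbers are at least half their means. By Lemma 3(a) and Markov's inequality, all but $n/100$ cells are rich, with probability $1-\mathcal O(m^{-2})$.

Put
$$\delta_1:=N^{-2/3+\varepsilon},\qquad\eta_1:=N^{-1/3-2\varepsilon},\qquad\delta_2:=3/n,\qquad\eta_2:=N^{-2\varepsilon}.$$
A state $\mathbf x\in E_i$ is *crowded* if some other state $\mathbf x'$ satisfies $|x_{3-i}-x'_{3-i}|\le\delta_i$ and $|\theta_{r_i}\cdot(\mathbf x-\mathbf x')|\le\eta_i$. By (iii), these conditions define a parallelogram of area $\mathcal O(\delta_i\eta_i)$ and diameter $o(1)$.

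By Lemma 3(c), the expected numbers of crowded states in $E_1$ and $E_2$ are at most $N^{1-\varepsilon+o(1)}$ and $N^{1/3+o(1)}$. With probability $1-\mathcal O(m^{-2})$, the actual numbers are at most $N^{1-\varepsilon/2}$ and $N^{1/3+\varepsilon/2}$.

None of these events involves the cuts at step $J-1$. Assume that they hold, and consider any cuts. By merging intervals, which leaves the batches unchanged, we may suppose that each interval contains the first coordinate of some state.

*Case 1: at least $n/20$ cells contain no cut.* The rich cells among them carry $N^{1-o(1)}$ states of $E_1$, which belong to at most $n$ batches. In each batch, at most two states have a partner outside the batch. Since a batch is ordered by the second coordinate, at most $C/\delta_1$ of its states in $E_1$ have a partner inside it with $|x_2-x_2'|>\delta_1$. Remove these $\mathcal O(N^{1-\varepsilon})$ states and the crowded ones. There remain $M\ge N^{1-o(1)}$ states.

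*Case 2: fewer than $n/20$ cells contain no cut.* At least $n/2$ rich cells then have a cut in each of the two nearest cells on both sides. A partner lies in the same batch or an adjacent one. So for a state above such a cell, $|x_1-x_1'|\le\delta_2$. After removal of the crowded states, these cells carry $M\ge N^{1/3+\varepsilon-o(1)}$ states of $E_2$.

In Case $i$ we have $\eta_i\sqrt M\ge N^{1/6-3\varepsilon}$. Write $\theta,\nu,\gamma$ for the coefficients with index $r_i$. Each retained $\mathbf x\in E_i$ and its partner satisfy
$$|x_{3-i}-x'_{3-i}|\le1,\qquad|\theta\cdot(\mathbf x-\mathbf x')|>\eta_i .$$
By (iii), and since $\log m=o(H)$ and $H=o(\lambda)$, we have $\theta\cdot\mathbf x\ge cH$ and
$$h(\mathbf x,\mathbf z)=e^{\theta\cdot\mathbf x+\nu\cdot\mathbf z+\gamma}-K\qquad\text{for }|\mathbf z|\le\log m .$$

If $x_i'\ge x_i/2$, this formula also holds at $\mathbf x'$. For regular innovations,
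$$|\Gamma|=e^\gamma\,|e^{\theta\cdot\mathbf x}-e^{\theta\cdot\mathbf x'}|\,|e^{\nu\cdot\mathbf z}-e^{\nu\cdot\mathbf z'}|\ge e^{cH}m^{-C}\eta_i\ge\eta_i .$$
If $x_i'<x_i/2$, monotonicity of $\psi$ gives $\psi(\mathbf x')\le\theta\cdot\mathbf x-cH$. By (7),
$$|\Gamma|\ge e^{\theta\cdot\mathbf x}\big(m^{-C}-m^Ce^{-cH}\big)\ge1 .$$
Hence we may take $\eta=\eta_i$. ∎

**Proposition 3.** *Consider the model (1)–(2) under assumptions (i)–(iii), with the scrambled nets of Section 2.3 and $t=0$. For every rule for choosing free batches and every $\varepsilon>0$,*
$$\mathbb P\big(|\mathrm{Err}(N)|\le N^{-5/6-\varepsilon}\big)=\mathcal O(m^{-2}). \tag{13}$$
*The root mean square error, and almost surely $|\mathrm{Err}(N)|$, are at least $N^{-5/6-o(1)}$. With the cuts of Proposition 1(b) they are equal to $N^{-5/6+o(1)}$.*

*Proof.* Take $\varepsilon<1/24$ and condition on labeled states satisfying the conclusion of Lemma 6. In each group of $b$ labels differing only in the last digit, keep at most one of the $M$ states, together with its partner. This gives at least $M/b$ disjoint pairs.

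The two net points selecting a pair share $m-1$ digits in the first coordinate. Since $t=0$, they differ in the first digit of every other coordinate. Condition on the scrambling of the first coordinate, which identifies these two points. By Lemma 1, their last $d$ coordinates have a joint density at most $2^d$. So a pair has nonregular innovations with probability $\mathcal O(m^{-2})$. By Markov's inequality, at least $M/(2b)$ pairs have regular innovations, with probability $1-\mathcal O(m^{-2})$.

Now exchange the two innovations of each pair with probability $1/2$, independently. By Lemma 1(a), this leaves the law of $\mathcal N_J(f)$ unchanged. Given the net, we obtain a constant plus a sum of independent variables. At least $M/(2b)$ of these take two equally likely values at least $\eta$ apart. Lemma 2, applied at scale $\eta/2$, gives
$$\mathbb P\big(|\mathcal N_J(f)-N\mu|\le N^{1/6-4\varepsilon}\big)\le\frac{CN^{1/6-4\varepsilon}}{\eta\sqrt M}+\mathcal O(m^{-2})=\mathcal O(m^{-2}).$$
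This is (13) with $4\varepsilon$ in place of $\varepsilon$. The Borel–Cantelli lemma and Proposition 1(b) complete the proof. ∎

## 4. Examples

We check assumptions (i)–(iii) for the two problems of [5, Section 4]. Passing from prices to their logarithms does not change the equal batches. The discount factor can be absorbed into the $\alpha_r$ and $K$.

### 4.1. Asian option

Let $S$ be a geometric Brownian motion with volatility $\sigma>0$, observed at times $0=t_0<\dots<t_J$. The payoff is a call on the geometric mean of $S(t_1),\dots,S(t_J)$. The state is
$$X_0=(\log S(0),0),\qquad X_j=\Big(\log S(t_j),\ \frac1j\sum_{k=1}^j\log S(t_k)\Big).$$
Here $d=1$ and there is a single index $r$, with
$$\theta=\Big(\frac1J,\frac{J-1}J\Big),\qquad\nu=\frac{\sigma\sqrt{t_J-t_{J-1}}}J .$$
For $J\ge3$ the covariance matrix of $X_{J-1}$ is nonsingular and has positive entries. So (i)–(iii) hold, in particular for the value $J=120$ used in [5].

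### 4.2. European option on the maximum of two risky assets

Let $S_1,S_2$ be geometric Brownian motions with volatilities $\sigma_1,\sigma_2>0$ and correlation $\rho$. The payoff is a call on $\max(S_1(t_J),S_2(t_J))$, and $X_j=(\log S_1(t_j),\log S_2(t_j))$.

Here $d=2$, $\theta_1=(1,0)$, $\theta_2=(0,1)$ and $\beta=\rho\sigma_2/\sigma_1$. So (i)–(iii) hold if
$$J\ge2,\qquad0\le\rho<1,\qquad\rho\sigma_2\le\sigma_1 .$$
The parameters of [5] are $J=100$, $\rho=0.5$, $\sigma_1=0.2$ and $\sigma_2=0.3$, which satisfy these conditions.

### 4.3. Comparison of the sorts

For these two examples we obtain the following error exponents with scrambled nets, both almost surely and in root mean square.

| Sort | Asian option | Maximum of two assets |
|---|---|---|
| Equal batches, best $n_1,n_2$ | exactly $3/4$ | exactly $3/4$ |
| Free batches, best cuts, $t=0$ | exactly $5/6$ | exactly $5/6$ |
| Hilbert sort of log-prices | at least $1$ | at least $7/8$ |

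Proposition 2 applies to independent scramblings of the blocks of the Niederreiter sequences used in [5]. It also limits the deterministic theory: no error bound valid for all nets with given $b$ and $t$ can give the method of [5] an exponent above $3/4$ on either example. In particular, the fitted exponent $0.84$ cannot follow from the net property.

These conclusions are asymptotic. We have no useful estimate of the factors $N^{o(1)}$ in the range $N\le2^{20}$ tested in [5], so the results do not conflict with the errors measured there.

## 5. Conclusion

For two-dimensional Gaussian chains with call payoffs satisfying (i)–(iii), and independently scrambled nets, we have found the exact error exponent of the sort by successive coordinates. It is $3/4$ for the best equal batches, and $5/6$ for the best free batches when $t=0$. A Hilbert sort exceeds both values.

The lower bounds remain open when the selection coordinates are left unscrambled, as is common in practice [1], and for a prescribed deterministic sequence. So do the bound (13) for $t>0$ and the corresponding exponents in higher dimensions.

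## References

[1] A. Ben Abdellah, P. L'Ecuyer, F. Puchhammer, Array-RQMC for option pricing under stochastic volatility models, arXiv:1905.12062 (2019).

[2] K. P. Costello, T. Tao, V. Vu, Random symmetric matrices are almost surely nonsingular, Duke Math. J. 135 (2006) 395–413.

[3] J. Du, J. Dick, Z. Pan, H. Zhu, Fixed-horizon error rates for Array-RQMC Metropolis–Hastings, arXiv:2610.36431 (2026).

[4] R. El Haddad, C. Lécot, P. L'Ecuyer, Simple stratified sampling for simulating multi-dimensional Markov chains, Les Cahiers du GERAD G-2023-68 (2023).

[5] R. El Haddad, C. Lécot, P. L'Ecuyer, N. Nassif, Quasi-Monte Carlo methods for Markov chains with continuous multi-dimensional state space, Math. Comput. Simulation 81 (2010) 560–567.

[6] M. Gerber, N. Chopin, Sequential quasi-Monte Carlo, J. R. Stat. Soc. Ser. B 77 (2015) 509–579.

[7] Z. He, A. B. Owen, Extensible grids: uniform sampling on a space-filling curve, J. R. Stat. Soc. Ser. B 78 (2016) 917–931.

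[8] V. N. P. Ho, A. B. Owen, Walk on spheres and Array-RQMC, arXiv:2605.12844 (2026).

[9] C. Lécot, A direct simulation Monte Carlo scheme and uniformly distributed sequences for solving the Boltzmann equation, Computing 41 (1989) 41–57.

[10] P. L'Ecuyer, C. Lécot, B. Tuffin, A randomized quasi-Monte Carlo simulation method for Markov chains, Oper. Res. 56 (2008) 958–975.

[11] P. L'Ecuyer, D. Munger, C. Lécot, B. Tuffin, Sorting methods and convergence rates for Array-RQMC: some empirical comparisons, Math. Comput. Simulation 143 (2018) 191–201.

[12] H. Niederreiter, Random Number Generation and Quasi-Monte Carlo Methods, SIAM, Philadelphia, 1992.

[13] A. B. Owen, Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences, in: H. Niederreiter, P. J.-S. Shiue (Eds.), Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing, Springer, New York, 1995, pp. 299–317.

[14] A. B. Owen, Monte Carlo variance of scrambled net quadrature, SIAM J. Numer. Anal. 34 (1997) 1884–1910.

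[15] A. B. Owen, Scrambling Sobol' and Niederreiter–Xing points, J. Complexity 14 (1998) 466–489.

[16] B. A. Rogozin, An estimate for concentration functions, Theory Probab. Appl. 6 (1961) 94–97.
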